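# Markov Approximation Converges in Polynomial Time at Temperature 1/log N for Worker Scheduling with Bounded Integer Capacities

Claude

*Autonomous unpublished manuscript*

Online worker scheduling in mobile crowdsourcing can be reduced to one assignment problem per time slot. Markov approximation solves this problem by sampling from a Gibbs distribution, and its guarantee presumes that the sampling chain has converged. In this article, we bound the convergence time in the model of Wang et al., where each worker has one quality value and a short-term resource cap, and each task has a minimum requirement and a logarithmic profit. Suppose that resource amounts come from $\ell$ levels and that at most $k$ amounts fit under any cap. Let $N$ be the instance size, and let $\Gamma\ge1$ be the inverse temperature, scaled by a bound on the profit of one task. We prove that the chain that adds or removes one task has relaxation time at most $C_{k,\ell}(Ne^{\Gamma})^{O(k\ell^2)}$, for any number of workers and any queue backlogs. For bounded integer caps and integer amounts, the chain is therefore a polynomial-time additive approximation scheme. For arbitrarily many levels, we prove the bound $(Ne^{\Gamma})^{O(k\Gamma\log^4N)}$. Finally, we show that $\Gamma=\Omega(\log N)$ can be necessary for a Gibbs sample to be near-optimal, and that in this regime convergence can take exponential time once quality may depend on the task.

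CCS Concepts: • **Theory of computation** → **Random walks and Markov chains**; • **Networks** → **Network algorithms**

Additional Key Words and Phrases: Mobile crowdsourcing, worker scheduling, Markov approximation, mixing time, online vector balancing

## 1 Introduction

A **Mobile Crowdsourcing (MCS)** platform buys sensing resources from workers and spends them on tasks that arrive over time. Workers differ in quality, and each can supply only a limited amount, both on average and within one time slot. Wang et al. [23] handle the long-term limits with virtual queues and estimate the qualities with a bandit index. What remains in each slot is a multiple-knapsack problem with logarithmic profits.

They solve this problem by **Markov approximation** [6], which runs a chain whose stationary distribution favors good schedules. The chain is assumed to converge within some number $I_c$ of iterations, and each iteration examines every feasible schedule. An iteration becomes cheap if it changes only one task, but then the running time rests on $I_c$, which is not bounded.

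In this article, we ask whether the structure of this model forces the one-task chain to converge quickly at the temperatures that optimization requires. We show that it does when the caps are bounded integers. The proof uses three features of the model: the cap limits the number of tasks per worker, quality is a single number, and all logarithmic profits become convex after one common change of variable.

The question poses three difficulties. First, the temperature must fall as the system grows, so a bound whose degree grows with the inverse temperature is insufficient. Second, a worker takes several tasks, so schedules are hypergraph matchings, and two of them need not differ by alternating paths. Third, there is one knapsack constraint per worker, while the classical analysis of knapsack walks allows only a constant number of constraints.

To overcome these difficulties, we let each worker first divide its capacity into *openings* and then match tasks to openings. The logarithm of the total weight of these matchings is nearly concave in the openings. We then prove that such near-concavity excludes bottlenecks whenever a related vector balancing problem can be solved *online*. With $\ell$ resource levels, at most $k$ amounts under any cap, and the notation of Section 3, our contributions are as follows:

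— We bound the relaxation time by $C_{k,\ell}(Ne^{\Gamma})^{O(k\ell^2)}$, whose exponent does not depend on the temperature. We also prove the bound $(Ne^{\Gamma})^{O(k\Gamma\log^4N)}$, whose exponent has no factor of $\ell$ (Theorem 5.1).

— For fixed $k$ and $\ell$, we deduce that the chain is a polynomial-time additive approximation scheme (Theorem 5.2), and that the depth of every local optimum is bounded independently of the numbers of workers and tasks (Theorem 5.3).

— We give a general isoperimetric inequality that turns online balancing rules into mixing bounds (Lemma 4.3).

— We show that logarithmic $\Gamma$ and exponential dependence on $\Gamma$ are unavoidable, and that our bounds fail for task-dependent qualities (Section 6).

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 develops the tools, which Section 5 combines. Section 6 gives hard instances, and Section 7 concludes.

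## 2 Related Works

We review convergence results for related chains and then the sources of our techniques.

### 2.1 Convergence of Chains on Assignments

Chen et al. [6] developed Markov approximation for combinatorial network optimization. The generic conductance bound for such a chain is exponential in the range of the whole objective, which here grows with the number of tasks. Sasaki and Hajek [22] show that annealing finds near-maximum matchings in polynomial time. Jerrum and Sinclair [13] prove that a chain on weighted matchings mixes in time polynomial in the graph size and the largest edge weight, which covers one task per worker. Morris and Sinclair [19] prove rapid mixing on the solutions of a constant number of knapsack constraints. Their idea of interpolating between two solutions in a balanced way underlies our paths. Kleer [14] obtains fast Gibbs sampling for structured congestion games.

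### 2.2 Discrete Convexity and Vector Balancing

Halikias et al. [11] extend the four functions theorem [1] to monotone operations that cannot look ahead. Gozlan et al. [9] prove related inequalities by monotone transport. Lemma 4.3 adapts these ideas to bound the boundary of a set. Ascolani et al. [4] use sequential transport for Gibbs samplers in continuous space. Our balancing rules rest on References [2, 5, 17]. Guo et al. [10] work in the opposite direction and use a rapidly mixing Ising model to balance vectors.

Anari et al. [3] bound the error of the matrix scaling approximation to permanents of low nonnegative rank. In Lemma 4.2, we use the complex Gaussian method of Han and Niles-Weed [12] and the entropy method of Radhakrishnan [21]. We also follow Liang and Han [16] in counting large eigenvalues through partitions into classes of overlapping distributions.

### 2.3 Comparison Analysis

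Table 1 compares the closest results. To our knowledge, no earlier bound has all three properties.

Table 1. Comparison with Earlier Convergence Results

| Work | Any number of workers | Several unequal tasks per worker | Polynomial at $\Gamma=\Theta(\log N)$ |
|---|---|---|---|
| [13] | ✓ | × | ✓ |
| [19] | × | ✓ | uniform distribution only |
| [23] | ✓ | ✓ | convergence assumed |
| Ours | ✓ | ✓ | ✓ (fixed $k,\ell$) |

## 3 System Model and Problem Formulation

### 3.1 System Model

We fix one time slot of the system in Reference [23]. Worker $i\in[m]$ has a quality value $q_i\ge0$, a short-term cap $b_i$, and an effective unit price $p_i\ge0$. The quality value may be the true quality or a current estimate. In Reference [23], the price is $p_i=V\tau+Q_i^R(t)+\tau Q^C(t)$, where $V>0$ is the control parameter, $\tau$ is the resource price, and $Q_i^R,Q^C$ are the virtual queues. We number the workers so that $q_1\le\dots\le q_m$, and we assume $q_m>0$.

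Task $j\in[n]$ has parameters $\alpha_j,\beta_j>0$ and a minimum requirement $r_j>0$. If worker $i$ gives it an amount $\rho\ge r_j$, the profit is $\alpha_j\log(1+\beta_jq_i\rho)$. Markov approximation needs a finite state space, so we take amounts from a set $\mathcal L$ of $\ell$ positive *levels*.

Table 2. Symbol Definitions

| Symbol | Definition |
|---|---|
| $k$ | $\max\{1,\lfloor\max_i b_i/\min\mathcal L\rfloor\}$, a bound on tasks per worker |
| $N$ | $mk+n+\ell$, the instance size |
| $Y$ | $\log(1+\beta_{\max}q_m\max\mathcal L)$ |
| $P_{\max}$ | $\alpha_{\max}Y$, a bound on the profit of one task |
| $\gamma$ | Inverse temperature |
| $\Gamma$ | $\max\{1,\gamma VP_{\max}\}$ |
| $L$ | $\Gamma+\log N$ |

With integer amounts and caps at most $b$, we can take $k,\ell\le b$. With unrestricted levels, deciding whether all tasks can be served includes 3-Partition already for $k=3$. Throughout, $O(\cdot)$ hides absolute constants, and $C_{k,\ell}$ denotes constants that depend only on $k$ and $\ell$.

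### 3.2 Constraints of Our Problem

A *schedule* $R$ is a set of triples $(i,j,\rho)$ with $\rho\in\mathcal L$ and $\rho\ge r_j$ that meets two constraints.

**Allocation constraint:** Every task occurs in at most one triple.

**Short-term constraint:** The amounts in the triples of worker $i$ sum to at most $b_i$.

Let $\mathcal F$ be the set of schedules, so $|\mathcal F|\le(1+m\ell)^n$. Up to an additive constant, the per-slot objective of Reference [23] and its Gibbs distribution are

$$G(R)=\sum_{(i,j,\rho)\in R}\big(V\alpha_j\log(1+\beta_jq_i\rho)-p_i\rho\big),\qquad \pi(R)\propto e^{\gamma G(R)}.$$

### 3.3 Problem Definition

> **ALGORITHM 1: Local Markov Approximation**
>
> 1. Set $R=\emptyset$.
> 2. Repeat $I_c$ times: choose $(i,j,\rho)$ uniformly and let $R'=R\,\triangle\,\{(i,j,\rho)\}$. If $R'\in\mathcal F$, move to $R'$ with probability $\frac12\min\{1,e^{\gamma(G(R')-G(R))}\}$.
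> 3. Return the best schedule visited.

Write $R\sim R'$ if two schedules differ in one triple. Summing over unordered pairs, define

$$\mathcal E(f)=\sum_{R\sim R'}\min\{\pi(R),\pi(R')\}\,(f(R)-f(R'))^2 .$$

**Problem 1.** *Bound the least constant $C_P$ such that $\operatorname{Var}_\pi f\le C_P\,\mathcal E(f)$ for all $f:\mathcal F\to\mathbb R$.*

The relaxation time of Algorithm 1 is $2mn\ell\,C_P$. The continuous-time chain with the rates $e^{\gamma(G(R')-G(R))/2}$ of Reference [23], restricted to $R\sim R'$, has relaxation time at most $C_P$, because its edge weights are $\sqrt{\pi(R)\pi(R')}$.

## 4 Convergence Framework

### 4.1 Overview

We first separate the division of capacities from the matching of tasks (Section 4.2). We then approximate the logarithm of the total matching weight by a concave function (Section 4.3). Finally, we show that balanced online interpolation excludes bottlenecks (Section 4.4) and construct such interpolations (Section 4.5). We prove two bounds together, each valid for every instance, with the parameters

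$$\text{(a)}\ \ H=k\ell^2L,\ \ W=C_{k,\ell}N^2;\qquad\quad \text{(b)}\ \ H=k\Gamma L\log^4N,\ \ W=O(N^2).$$

### 4.2 Problem Transformation

A *shape* of worker $i$ is a multiset $a$ of levels whose sum $\|a\|$ is at most $b_i$. We write $|a|\le k$ for its size and $a!$ for the product of the factorials of its multiplicities. There are at most $J=(\ell+1)^k$ distinct shapes. A *profile* $\sigma$ chooses a shape $\sigma_i$ for each worker.

Each element of $\sigma_i$ is an *opening*, and copies are distinguishable. We place an opening of level $\rho$ of worker $i$ at the point $(y_{i\rho},\rho)$, where

$$y_{i\rho}=\log(1+\beta_{\max}q_i\rho)/Y\in[0,1].$$

Let $S_\sigma$ denote both the set of openings and the counting measure of their locations. Define

$$\phi_j(y)=\gamma V\alpha_j\log\Big(1+\tfrac{\beta_j}{\beta_{\max}}(e^{Yy}-1)\Big),\qquad \omega_j(y,\rho)=m\ell\,e^{\phi_j(y)}\,\mathbb I\{\rho\ge r_j\}.$$

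Then $\phi_j(y_{i\rho})=\gamma V\alpha_j\log(1+\beta_jq_i\rho)$. Each $\phi_j$ is convex, with $\phi_j(0)=0$ and $0\le\phi_j'\le\Gamma$.

A partial matching $M$ of tasks to openings has weight $\omega(M)=\prod_{(j,x)\in M}\omega_j(x)$. Let $Z(S)$ be the total weight of the matchings into $S$. With $\Lambda=1+nm\ell e^\Gamma=e^{O(L)}$, adding an opening $x$ gives

$$Z(S)\le Z(S+x)\le\Lambda Z(S).\tag{1}$$

We define a distribution on profiles with matchings, and its marginal on profiles, by

$$\tilde\pi(\sigma,M)\propto\omega(M)\prod_i\mu_i(\sigma_i),\qquad \nu(\sigma)\propto Z(S_\sigma)\prod_i\mu_i(\sigma_i),\qquad \mu_i(a)=\frac{e^{-\gamma p_i\|a\|}}{(m\ell)^{|a|}\,a!}.$$

Each pair $(\sigma,M)$ of positive weight determines a schedule. Let $\bar\pi$ be the law of this schedule.

**Lemma 4.1.** *For every schedule $R$, we have $e^{-1}\le\bar\pi(R)/\pi(R)\le e$.*

*Proof.* Suppose that worker $i$ uses the multiset $a$ of levels in $R$. Its shape is then $a+a'$ for some $a'$, and its tasks can be placed in $(a+a')!/a'!$ ways. Hence the total weight of the pairs that give $R$ is

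$$e^{\gamma G(R)}\prod_i\ \sum_{a':\,\|a+a'\|\le b_i}\frac{e^{-\gamma p_i\|a'\|}}{(m\ell)^{|a'|}\,a'!}.$$

Each sum lies in $[1,e^{1/m}]$. □

### 4.3 Concave Approximation of the Matching Weight

For $c\in(0,1]^n$, let $\psi_c(x)=\log(1+\sum_jc_j\omega_j(x))$. This function takes values in $[0,\log\Lambda]$. At each fixed level it is convex in $y$, with slope in $[0,\Gamma]$. For a finite nonnegative measure $S$ and a signed measure $E$, define

$$\Phi(S)=\inf_{c}\Big\{\sum_j(c_j-1-\log c_j)+\int\psi_c\,dS\Big\},\qquad \|E\|_*=\sup_c\Big|\int\psi_c\,dE\Big|.$$

As an infimum of affine functions, $\Phi$ is concave. It also satisfies

$$|\Phi(S)-\Phi(S')|\le\|S-S'\|_*.\tag{2}$$

**Lemma 4.2.** *For every profile, $|\log Z(S_\sigma)-\Phi(S_\sigma)|$ is both $O(\ell L)$ and $O(\Gamma L\log^2N)$.*

*Proof.* **Reduction to a permanent.** Let $S=S_\sigma$ have $n'$ openings. The expression defining $\Phi(S)$ has a minimizer $c$ over $(0,\infty)^n$, because it diverges at the boundary. Put $\psi=\psi_c$, $d_x=e^{-\psi(x)}$, and $A_{jx}=c_j\omega_j(x)d_x$. Stationarity and the definition of $\psi$ give

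$$c_j+\sum_xA_{jx}=1,\qquad d_x+\sum_jA_{jx}=1.$$

In particular $c_j\le1$. With $s=\sum_{j,x}A_{jx}$, we have $e^{-\Phi(S)}=e^s\prod_jc_j\prod_xd_x$.

We extend $A$ to a doubly stochastic matrix of order $K=N^2$ by adding dummy rows and columns. Task $j$ has entry $c_j/(K-n')$ in each dummy column. Opening $x$ has entry $d_x/(K-n)$ in each dummy row. All remaining entries equal

$$\kappa=\frac{K-n-n'+s}{(K-n)(K-n')}.$$

A matching $M$ of size $u$ in the original block extends, using no further entry of that block, to

$$\frac{(K-n)!\,(K-n')!}{(K-n-n'+u)!}=\Theta(K!\,K^{-u})$$

permutations. Each has weight

$$\omega(M)\prod_jc_j\prod_xd_x\cdot(K-n')^{u-n}(K-n)^{u-n'}\kappa^{K-n-n'+u}.$$

Since $n+n'\le\sqrt K$ and $\log(K\kappa)=s/K+O(1/K)$, this weight is $\Theta(\omega(M)e^{-\Phi(S)}K^{u-K})$. Summing over $M$ gives

$$\log Z(S)-\Phi(S)=\log\Big(\frac{K^K}{K!}\operatorname{per}A\Big)+O(1).\tag{3}$$

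Every doubly stochastic matrix of order $K$ has permanent at least $K!/K^K$ [7, 8], so only upper bounds remain. For these, note that the column of an opening $x=(y,\rho)$ has the form

$$A_{jx}=c'_j\,e^{\phi_j(y)-\psi(y,\rho)}\,\mathbb I\{\rho\ge r_j\},\tag{4}$$

where $c_j'$ depends only on the row, and $\phi_j=0$, $r_j=0$ for dummy rows. The right side sums to one over $j$ for every $y\in[0,1]$.

**The first bound.** Let $A=O_1DO_2^{\top}$ be a singular value decomposition, with singular values $1=\lambda_1\ge\lambda_2\ge\cdots$. For a standard complex Gaussian vector $g$, Wick's formula gives

$$\operatorname{per}A=\mathbb E\prod_j(O_1D^{1/2}g)_j\prod_x\overline{(O_2D^{1/2}g)_x}.$$

By the AM–GM inequality, this is at most $K^{-K}\,\mathbb E(\sum_r\lambda_r|g_r|^2)^K=K^{-K}K!\,h_K$, where $h_K$ is the coefficient of $z^K$ in $\prod_r(1-z\lambda_r)^{-1}$. Taking $z=1-1/K$ yields

$$\frac{K^K}{K!}\operatorname{per}A\le4\prod_r\big(1-(1-1/K)\lambda_r\big)^{-1}.\tag{5}$$

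We next bound the nuclear norm $\sum_r\lambda_r$. Group the openings by their level and by $\lfloor\Gamma y\rfloor$. In a group of $t$ columns, the entries of each row agree within a factor $e$ by Equation (4). So every entry is at most $e/t$, and every column has Euclidean norm at most $\sqrt{e/t}$.

Sort the group by $y$. Consecutive columns at distance $\Delta y$ differ by a vector of norm at most $2\Gamma\Delta y\sqrt{e/t}$. Telescoping writes the group as a sum of rank-one matrices of total nuclear norm at most $3\sqrt e$. The dummy columns form a rank-one matrix of norm at most one. Thus

$$\sum_r\lambda_r=O(\ell\Gamma).\tag{6}$$

We now count the singular values near one. Fix an integer $d\ge1$. At each level, divide the range $[0,2]$ of $y+\psi'(y)/\Gamma$ into $2d$ equal intervals, where $\psi'$ is the derivative in $y$. With the dummy columns as one further class, this partitions the columns into at most $2d\ell+1$ classes. Within a class of openings, $y$ varies by at most $1/d$ and $\psi'$ by at most $\Gamma/d$. For two of its columns, convexity of the $\phi_j$ gives

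$$\sum_j\sqrt{A_{jx}A_{jx'}}\ \ge\ \exp\Big(\psi\big(\tfrac{y+y'}2\big)-\tfrac{\psi(y)+\psi(y')}2\Big)\ \ge\ e^{-\Gamma/(4d^2)}.$$

Their total variation distance is therefore at most $\delta_d=1-\frac12e^{-\Gamma/(2d^2)}$. The dummy columns are identical, so they satisfy the same bound.

For a class $I$, let $A_j(I)=\sum_{x\in I}A_{jx}$ and $Q^I_{xx'}=\sum_jA_{jx}A_{jx'}/A_j(I)$, omitting rows with $A_j(I)=0$. The matrix $Q^I$ is symmetric and stochastic. Its rows are the images of the columns of $I$ under one Markov kernel, so any two are within total variation distance $\delta_d$. Hence its eigenvalues on zero-sum vectors are at most $\delta_d$. If $f$ sums to zero on every class, the Cauchy–Schwarz inequality gives

$$\|Af\|^2\le\sum_j\sum_I\frac{(\sum_{x\in I}A_{jx}f_x)^2}{A_j(I)}=\sum_If_I^{\top}Q^If_I\le\delta_d\|f\|^2 .$$

Consequently, $1-\lambda_r\ge\frac14e^{-\Gamma/(2d^2)}$ for $r\ge2d\ell+2$.

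Each of the first $2\ell+1$ factors in Equation (5) is at most $K$. For a later factor, take $d=\lfloor(r-2)/(2\ell)\rfloor$. The logarithm of the factor is at most $2\lambda_r$ if $\lambda_r\le\frac12$, and at most $\log4+\Gamma/(2d^2)\le3\lambda_r+\Gamma/(2d^2)$ otherwise. Each $d$ occurs at most $2\ell$ times. By Equation (6), the logarithms sum to $O(\ell L)$.

**The second bound.** Draw a permutation with probability proportional to its weight in $A$, and fix an order of the columns. Let $D_x$ be the mass of column $x$ on the rows not used by earlier columns. The weight of a permutation divided by $\prod_xD_x$ is its probability under sequential sampling. These probabilities sum to at most one, so Jensen's inequality gives $\log\operatorname{per}A\le\mathbb E\sum_x\log D_x$.

Now order the columns by independent uniform times in $[0,1]$. Given that $x$ has time $1-u$, we have $\mathbb ED_x\le\bar A_x+u$, where $\bar A_x=\max_jA_{jx}\ge1/K$. A second use of Jensen's inequality yields

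$$\log\operatorname{per}A\le\sum_x\int_0^1\log(\bar A_x+u)\,du\le-K+(2+\log K)\sum_x\bar A_x .$$

The dummy columns contribute at most one to the last sum. Divide the openings into $O(\Gamma L)$ groups according to $(\lfloor\Gamma y\rfloor,\lfloor\psi\rfloor)$, and sort each group by decreasing level. By Equation (4), each column is entrywise at most $e^2$ times every earlier column of its group. So the $t$-th column has $\bar A_x\le e^2/t$, and $\sum_x\bar A_x=O(\Gamma L\log N)$. Since $K^K/K!\le e^K$, Equation (3) gives the second bound. □

### 4.4 Isoperimetry from Online Rules

A *cube* is a product $F=\prod_{i=1}^mF_i$ with $|F_i|\in\{1,2\}$. Two points are adjacent if they differ in one coordinate. For $X\subseteq F$, let $\partial X$ be the set of points of $X$ with a neighbor outside $X$.

An *online rule* maps each pair $\sigma,\eta\in F$ to a vector $\xi\in\{0,1\}^m$, where $\xi_i$ depends only on the first $i$ coordinates of $\sigma$ and $\eta$. Its *hybrids* $\zeta,\zeta'$ are obtained from $\sigma,\eta$ by exchanging the coordinates with $\xi_i=1$.

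**Lemma 4.3.** *Let $\theta$ be a positive distribution on a cube, and consider a random family of at most $W$ online rules. Suppose that for every $\sigma,\eta$, with probability at least $1/2$, there is a path from $\sigma$ to $\eta$ on which each vertex is the first hybrid $\zeta$ of a rule in the family satisfying*

$$\theta(\zeta)\theta(\zeta')\ge e^{-D}\theta(\sigma)\theta(\eta).\tag{7}$$

*Then $\theta(\partial X)\ge e^{-D}\theta(X)\theta(X^c)/(4W^2)$ for every $X$.*

*Proof.* We may assume that $X$ and $X^c$ are nonempty. Let $\theta_0=\theta(\cdot\mid X)$ and $\theta_1=\theta(\cdot\mid X^c)$. Independently of the family, sample $\sigma\sim\theta_0$ and $\eta\sim\theta_1$ one coordinate at a time, coupling the two conditional laws monotonically. Given the past, at most one of the two outcomes with $\sigma_i\ne\eta_i$ has positive probability.

Fix a rule. An exchange has no effect when $\sigma_i=\eta_i$. So, given the past, either $(\zeta_i,\zeta_i')=(\sigma_i,\eta_i)$ almost surely, or $(\zeta_i,\zeta'_i)=(\eta_i,\sigma_i)$ almost surely. We claim that any two distributions $g,g'$ on $F$ satisfy

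$$\mathbb E\sqrt{\frac{g(\zeta)\,g'(\zeta')}{\theta_0(\sigma)\,\theta_1(\eta)}}\le1.\tag{8}$$

To see this, factor all four distributions into successive conditional probabilities, defined arbitrarily after prefixes of probability zero. In the first case above, the $i$-th factor is

$$\sqrt{\frac{g(\sigma_i\mid\zeta_{<i})}{\theta_0(\sigma_i\mid\sigma_{<i})}\cdot\frac{g'(\eta_i\mid\zeta'_{<i})}{\theta_1(\eta_i\mid\eta_{<i})}}.$$

Each fraction has conditional mean at most one, so the factor does too, by the Cauchy–Schwarz inequality. In the second case, we pair each numerator with the other denominator. Taking conditional expectations in turn proves Equation (8).

Choose $g=\theta(\cdot\mid\partial X)$ and $g'=\theta$. By Markov's inequality, the event that $\zeta\in\partial X$ and Equation (7) holds has probability at most

$$\sqrt{e^D\,\theta(\partial X)/(\theta(X)\theta(X^c))}.$$

Every path from $\sigma$ to $\eta$ meets $\partial X$. So, with probability at least $1/2$, this event occurs for one of the $W$ rules. A union bound finishes the proof. □

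### 4.5 Balancing Rule Design

Let $F$ be a cube of profiles. For $\sigma,\eta\in F$, let $v_i$ be the counting measure of the openings of $\eta_i$ minus that of $\sigma_i$. Note that $\|v_i\|_*\le k\log\Lambda$. The *error* of $\xi$ relative to $t\in[0,1]$ is $\sum_i(\xi_i-t)v_i$. We use two known results.

— **Bárány and Grinberg [5].** Let finitely many sets lie in the unit ball of a $d$-dimensional normed space, each with zero in its convex hull. One can choose a vector from each so that all partial sums have norm at most $2d$.

— **Alweiss et al. [2, Theorem 1.1].** A randomized online algorithm signs any fixed sequence of $m$ vectors of Euclidean norm at most one in $\mathbb R^d$ so that, with probability at least $1-\delta$, all partial sums have maximum norm $O(\log(dm/\delta))$.

**Lemma 4.4.** *In both cases (a) and (b), every cube of profiles has a random family of at most $W$ online rules with the following property. For every $\sigma,\eta$, with probability at least $1/2$, the outputs contain a path from $\mathbf 0$ to $\mathbf 1$ in $\{0,1\}^m$ on which each vertex has, relative to some $t$, an error $E$ with $\|E\|_*=O(H)$.*

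*Proof.* Let $T$ be the power of two in $[m,2m)$. For each $t\in\{0,1/T,\dots,1\}$ we construct a vector $\xi^t$, with $\xi^0=\mathbf 0$ and $\xi^1=\mathbf 1$. We pass from $\xi^t$ to $\xi^{t+1/T}$ one worker at a time. In an intermediate vector, we may measure the updated workers relative to $t+1/T$ and the others relative to $t$. This changes the error by at most $T^{-1}\sum_i\|v_i\|_*=O(kL)$.

**Case (a).** Each $y_{i\rho}$ is nondecreasing in $i$. We can therefore cut the workers into at most $\ell J^2+1$ consecutive *blocks*, within which each $y_{i\rho}$ varies by at most $J^{-2}$. A *cell* consists of the workers of one block that share the ordered pair $(\sigma_i,\eta_i)$. Allowing empty cells, there are $C=(\ell J^2+1)J^2$ cells, which we list block by block.

Give each cell a *phase* $\vartheta\in\{0,1/C,\dots,(C-1)/C\}$, and give its $h$-th worker the value

$$\xi^t=\lfloor ht+\vartheta\rfloor-\lfloor(h-1)t+\vartheta\rfloor.$$

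For fixed phases, this is an online rule. The partial sums of $\xi^t-t$ within a cell equal $\lfloor ht+\vartheta\rfloor-ht$, so they have absolute value at most one. Their averages over the phase equal $\lfloor Cht\rfloor/C-ht$, so these have absolute value at most $1/C$.

Write $E_\rho(f)$ for the integral of $f(y)$ against the level-$\rho$ part of $E$. Suppose that $f$ is nondecreasing and takes values in $[0,\varepsilon]$ on the block. Summation by parts shows that the error $E$ of one cell satisfies

$$|E_\rho(f)|\le2k\varepsilon,\tag{9}$$

and that the average of $E_\rho(f)$ over the phase is at most $2k\varepsilon/C$ in absolute value.

Apply the Bárány–Grinberg theorem in the maximum norm to the vectors $(E_\rho(1),E_\rho(y))_{\rho}\in\mathbb R^{2\ell}$ of the cells, after subtracting their phase averages. The subtracted averages have total norm at most $2k$. We obtain phases for which the total error $E$ of any run of consecutive cells satisfies

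$$|E_\rho(1)|+|E_\rho(y)|=O(k\ell)\quad\text{for all }\rho.$$

It follows that $|E_\rho((y-u)_+)|=O(k\ell)$ for every $u\in[0,1]$. Indeed, the cells in blocks lying entirely in $\{y\ge u\}$ form a run, on which the function equals $y-u$. At most one block straddles $u$. It has $J^2$ cells, and the function is at most $J^{-2}$ on it, so it contributes at most $2k$ by Equation (9).

By convexity, $\psi_c(\cdot,\rho)$ is a constant in $[0,\log\Lambda]$ plus a mixture of the functions $(y-u)_+$ of total mass at most $\Gamma$. Hence every run has $\|E\|_*=O(k\ell^2L)$.

We update the workers cell by cell, and in increasing order within a cell. The error of an intermediate vector then comes from two runs and from the two parts of one cell. Each part contributes $O(k\ell L)$, again by summation by parts. The chosen phases depend on all of $\sigma$ and $\eta$, so we put *every* choice of phases into the family. A rule is specified by $t$, two phase vectors, a cell, and a position in that cell. There are at most $TC^{2C+1}(m+1)\le C_{k,\ell}N^2$ such rules.

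**Case (b).** Let $\operatorname{disc}E$ be the largest absolute mass that $E$ gives to a quadrant $\{y\ge u,\ \rho\ge\rho'\}$. We first show that

$$\|E\|_*\le(1+\Gamma)\log\Lambda\cdot\operatorname{disc}E.\tag{10}$$

List the levels as $\rho_1<\dots<\rho_\ell$. Put $f_h(y)=\psi_c(y,\rho_h)-\psi_c(y,\rho_{h-1})$, where the second term is zero for $h=1$. Either $f_h=0$, or $f_h=\log(1+U/U_0)$ for positive functions $U,U_0$ whose logarithmic derivatives lie in $[0,\Gamma]$. Thus $|f_h'|\le\Gamma U/(U+U_0)\le\Gamma f_h$. We also have $\sum_hf_h\le\log\Lambda$ and

$$\psi_c(y,\rho)=\sum_h\mathbb I\{\rho\ge\rho_h\}\Big(f_h(0)+\int_0^1f_h'(u)\,\mathbb I\{y\ge u\}\,du\Big).$$

Integrating against $E$ gives Equation (10).

The profiles of $F$ use at most $2mk$ locations. Replace each coordinate by its rank and consider the $O(N^2)$ dyadic rectangles. Each location lies in $O(\log^2N)$ of them, and each quadrant is a disjoint union of $O(\log^2N)$ of them. The rectangle masses of $v_i$ therefore form a vector of Euclidean norm $O(k\log N)$. With $\delta=N^{-4}$, the algorithm of Alweiss et al. signs any fixed subsequence of the $v_i$ so that all partial sums have discrepancy $O(k\log^4N)$. A run that fails continues with positive signs.

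We obtain $\xi^t$ by bitwise rounding [17]. All workers start at the value $t$. For $h=\log_2T,\dots,1$, an independent run signs the workers whose values are odd multiples of $2^{-h}$, and these values move by $\pm2^{-h}$. For fixed random seeds, the result is an online rule. The input of each run is independent of its own seed, so all $(T+1)\log_2T$ runs succeed with probability at least $1/2$.

On this event, the error of every prefix of every $\xi^t$ has discrepancy $O(k\log^4N)$. We update the workers in their natural order, which gives $O(N^2)$ online rules. Each intermediate error is a signed sum of three prefix errors, and Equation (10) bounds it by $O(H)$. □

## 5 Performance Analysis

We first bound the convergence time and then derive its consequences for scheduling.

### 5.1 Convergence Analysis

**Theorem 5.1.** *For every instance of Section 3 and every $\gamma>0$,*

$$C_P\le C_{k,\ell}\,(Ne^\Gamma)^{O(k\ell^2)}\qquad\text{and}\qquad C_P\le(Ne^\Gamma)^{O(k\Gamma\log^4N)}.$$

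*Bounds of the same form hold for the relaxation time of Algorithm 1. Multiplied by $\log(2/\delta)$, they bound the number of steps needed to come within total variation distance $\delta$ of $\pi$ from the empty schedule.*

*Proof.* **Isoperimetry within a cube.** Draw two independent profiles from $\nu$, and let $F$ be the cube formed by their unordered pairs of shapes. Write $\bar\zeta$ for the point of $F$ opposite to $\zeta$. Given $F$, each of the two profiles has the law

$$\theta_F(\zeta)\propto Z(S_\zeta)Z(S_{\bar\zeta}),$$

because the product of all factors $\mu_i$ is constant on $F$.

Take $\sigma,\eta\in F$ and a vertex of the path in Lemma 4.4, with error $E$ relative to $t$. Its hybrids satisfy

$$S_\zeta=(1-t)S_\sigma+tS_\eta+E,\qquad S_{\zeta'}=tS_\sigma+(1-t)S_\eta-E.$$

The opposite points satisfy the same identities with $-E$ in place of $E$. Concavity of $\Phi$, Equation (2), and Lemma 4.2 now give Equation (7) for $\theta_F$ with $D=O(H)$. So Lemma 4.3 applies to every $F$.

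**Isoperimetry for profiles.** For a set $X$ of profiles, let $\partial_FX$ be the boundary of $X\cap F$ in $F$. Then

$$\nu(X)\nu(X^c)\le\mathbb E\min\{\theta_F(X),\theta_F(X^c)\}\le2\,\mathbb E\,\theta_F(X)\theta_F(X^c)\le W^2e^{O(H)}\,\mathbb E\,\theta_F(\partial_FX).$$

The last expectation is at most $\sum\nu(\sigma)\nu_i(\eta_i)$. Here $\nu_i$ is the $i$-th marginal of $\nu$, and the sum runs over $\sigma\in X$ and $\eta\notin X$ that differ in a single coordinate $i$.

By Equation (1), exchanging coordinate $i$ between two profiles changes the product of their probabilities by a factor of at most $\Lambda^{2k}$. So $\nu(\sigma)\nu_i(\eta_i)\le\Lambda^{2k}\nu(\eta)\nu_i(\sigma_i)$, and each term of the sum is at most $\Lambda^{2k}\min\{\nu(\sigma),\nu(\eta)\}$.

A profile has at most $mJ=e^{O(kL)}$ neighbors. Hence the Metropolis chain on profiles has conductance at least $W^{-2}e^{-O(H)}$. Let $\sigma^i$ be $\sigma$ with the shape of worker $i$ emptied. We apply Cheeger's inequality [15] and route each change of shape through the empty shape. For every function $g$, this gives

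$$\operatorname{Var}_\nu g\le W^4e^{O(H)}\sum_\sigma\nu(\sigma)\sum_i\big(g(\sigma)-g(\sigma^i)\big)^2.\tag{11}$$

**Return to schedules.** Let $f$ be a function of the schedule, and put $g(\sigma)=\mathbb E_{\tilde\pi}[f\mid\sigma]$. Given $\sigma$, the event that no opening of worker $i$ is matched has probability at least $\Lambda^{-k}$ by Equation (1). Conditioned on this event, the mean of $f$ is $g(\sigma^i)$. So $(g(\sigma)-g(\sigma^i))^2\le\Lambda^k\operatorname{Var}(f\mid\sigma)$. Equation (11) and the law of total variance yield

$$\operatorname{Var}_{\bar\pi}f\le W^4e^{O(H)}\,\mathbb E_\nu\operatorname{Var}(f\mid\sigma).\tag{12}$$

Given $\sigma$, the matching follows the weighted matching distribution on a graph with at most $N$ vertices and edge weights in $[1,\Lambda]$. For such graphs, the Metropolis chain that adds, deletes, or exchanges an edge has relaxation time $(N\Lambda)^{O(1)}$ [13]. An exchange can be replaced by a deletion and an addition. The intermediate matching is at most $\Lambda$ times less likely, and each addition or deletion is used by at most $N^2$ exchanges. Therefore

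$$\mathbb E_\nu\operatorname{Var}(f\mid\sigma)\le e^{O(L)}\sum_{\sigma,\,M\subset M'}\min\{\tilde\pi(\sigma,M),\tilde\pi(\sigma,M')\}\,(f(R)-f(R'))^2,$$

where $M'$ has one more edge than $M$, and $R,R'$ are the resulting schedules.

Fix $R$ and $R'$. Each pair $(\sigma,M)$ occurs in at most $k$ terms, and each pair $(\sigma,M')$ occurs in one. So the coefficients sum to at most $k\min\{\bar\pi(R),\bar\pi(R')\}$. Combining this with Equation (12) and Lemma 4.1 gives $C_P\le W^4e^{O(H)}$, which proves both bounds.

Finally, Algorithm 1 is lazy and reversible, so $2mn\ell\,C_P\log(1/(\delta\pi(\emptyset)))$ steps suffice [15]. Since prices are nonnegative, $1/\pi(\emptyset)\le(1+m\ell e^\Gamma)^n$. □

### 5.2 Approximation Analysis

Let $G^*=\max_{R\in\mathcal F}G(R)$.

**Theorem 5.2.** *Let $0<\varepsilon\le1$ and $\gamma=\log(1+m\ell)/(\varepsilon VP_{\max})$. Algorithm 1 returns a schedule of expected value at least $G^*-2\varepsilon nVP_{\max}$ after*

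$$I_c=\min\Big\{C_{k,\ell}\,N^{O(k\ell^2/\varepsilon)},\ \exp\big(O(k\varepsilon^{-2}\log^6N)\big)\Big\}$$

*iterations, for all nonnegative prices.*

*Proof.* The sum of $\gamma\,\mathbb E_\pi G$ and the entropy of $\pi$ equals $\log\sum_Re^{\gamma G(R)}\ge\gamma G^*$. Hence

$$\mathbb E_\pi G\ge G^*-\gamma^{-1}\log|\mathcal F|\ge G^*-\varepsilon nVP_{\max}.$$

The returned value is at least the positive part of $G$ at the last state, and this function takes values in $[0,nVP_{\max}]$. It remains to apply Theorem 5.1 with $\delta=\varepsilon$ and $\Gamma=O(\varepsilon^{-1}\log N)$. □

The iteration count does not depend on the backlogs or on $V$, so the guarantee carries over to the long-term problem. Suppose that qualities are known constants and that task sets are i.i.d., with at most $n$ tasks and bounded parameters. By Theorem 4.8 of Neely [20], an expected additive error $C$ in each slot keeps the virtual queues mean rate stable and loses at most $(B+C)/V$ in time-average utility, where $B$ is the drift constant. Using Algorithm 1 in each slot thus meets the long-term constraints with utility gap at most $B/V+2\varepsilon nP_{\max}$, relative to the best policy with amounts in $\mathcal L$.

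Because the exponent in the first bound of Theorem 5.1 is independent of $\gamma$, that bound also describes the objective itself.

**Theorem 5.3.** *There is an absolute constant $c_0$ such that any two schedules $R,R'$ are joined by feasible one-task moves along which*

$$G\ge\min\{G(R),G(R')\}-c_0k\ell^2VP_{\max}.$$

*Proof.* Let $c_0$ be the constant in the first exponent of Theorem 5.1, and let $h$ be the right side above. Let $X$ be the component of $R$ in $\{G\ge h\}$, and suppose that $R'\notin X$. Every edge leaving $X$ ends at a value at most some $h'<h$. Moreover, $\operatorname{Var}_\pi\mathbb I_X\ge\frac12\min\{\pi(R),\pi(R')\}$. Hence

$$C_P\ge\frac{\exp\big(\gamma(c_0k\ell^2VP_{\max}+h-h')\big)}{2|\mathcal F|^2}.$$

This contradicts Theorem 5.1 as $\gamma\to\infty$. □

## 6 Hard Instances

In place of simulations, we test the limits of our results on three explicit families. All have $V=1$ and zero prices.

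**Impact of the temperature.** The first two families show that $\Gamma$ must grow with the system and that exponential dependence on it cannot be avoided.

**Theorem 6.1.** *(i) There are instances with $k=\ell=2$ and $n=3m$ for which $G^*\ge mP_{\max}$, but $\mathbb E_\pi G=O(G^*/\log m)$ whenever $\Gamma\le\frac12\log m$. (ii) There is an instance with $k=\ell=1$ for which $C_P\ge e^{\gamma P_{\max}}$.*

*Proof.* (i) Take $\mathcal L=\{1,2\}$, $b_i=2$, and $q_i=\beta_j=1$. There are $m$ large tasks with $r_j=2$, $\alpha_j=1$, and $2m$ small tasks with $r_j=1$, $\alpha_j=1/m$. Serving all large tasks gives $G^*\ge mP_{\max}$.

A schedule with $u$ large tasks has value at most $(u+2)P_{\max}$ and serves at most $2m-u$ tasks. There are thus at most $2^{3m}(2m)^{2m-u}$ such schedules. On the other hand, $(2m)!/2^m$ schedules serve all small tasks. The probability of having $u$ large tasks is therefore at most $e^{O(m)}m^{-u/2}$, which gives $\mathbb E_\pi u=O(m/\log m)$.

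(ii) Take one worker and two identical tasks, with $\mathcal L=\{1\}$ and $b_1=r_j=1$. Test the function that is $0$ on the empty schedule and $\pm1$ on the other two. □

**Impact of task-dependent quality.** Now replace $q_i$ by $q_{ij}$, and use $\max q_{ij}$ in the definition of $Y$. The next result shows that Theorem 5.1 then fails once $\Gamma$ is a large constant multiple of $\log N$.

**Theorem 6.2.** *For infinitely many $m$, there are instances with $q_{ij}\in\{0,1\}$, $k=3$, $\ell=2$, and $n=5m/2$ for which $C_P\ge\exp(\Gamma m/1000-O(m\log m))$.*

*Proof.* Take a 3-regular bipartite graph with $s=m/2$ vertices on each side and all nontrivial eigenvalues at most $2\sqrt2<2.9$ in absolute value. Infinitely many such graphs exist [18]. The vertices are the workers, with $b_i=3$ and $\mathcal L=\{1,3\}$.

Each edge has a task with requirement 1, for which only its endpoints have quality one. Each vertex has a task with requirement 3, for which only that vertex has quality one. We choose a common $\beta$ with $\log(1+\beta)\ge0.999\log(1+3\beta)$. We scale the $\alpha_j$ so that, at quality one, an edge task earns between $0.999$ and $P_{\max}=1$, and a vertex task earns $1/2$.

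If one side serves its vertex tasks and the other serves all edge tasks, then $G\ge3.497s$. In general, let $I$ be the set of workers that serve their own vertex tasks. The $e(I)$ edges inside $I$ earn nothing, so $G\le3s+|I|/2-e(I)$.

Call a schedule *balanced* if $I$ has the same number $xs$ of vertices on each side. The expander mixing lemma gives $e(I)\ge(3x^2-2.9x(1-x))s$. So every balanced schedule has

$$G\le3s+s\min\{x,\ 3.9x-5.9x^2\}\le3.495s.$$

Let $X$ be the set of schedules in which $I$ has more vertices on the left. Both $X$ and its complement contain a schedule of value at least $3.497s$, and every move leaving $X$ ends at a balanced schedule. Testing $\mathbb I_X$ gives $C_P\ge e^{0.002\gamma s}/(2mn\ell|\mathcal F|)$. The claim follows from $\log|\mathcal F|=O(m\log m)$. □

## 7 Conclusion

In this article, we bounded the convergence time of local Markov approximation for the worker scheduling problem of Wang et al. For a fixed number of resource levels and of tasks per worker, the time is polynomial in the instance size and in $e^\Gamma$, which makes the chain an additive approximation scheme. For arbitrary levels and a fixed number of tasks per worker, the same guarantee takes quasi-polynomial time. The exponents are large, so the bounds describe scaling and do not supply practical iteration counts. They apply to any given quality estimates and do not address the cost of learning them. It remains open whether the time is polynomial for arbitrary levels, and whether the exponent must grow with the number of tasks per worker.
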